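# Linear structures in nonlinear optimal tracking from an orthogonal projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal tracking of a $C^1$ trajectory, between fixed and connectable end points, for $C^1$ control-affine systems with a full-rank input matrix and control penalty $\varepsilon^2$. Löber found by formal matched asymptotics that, under his linearizing assumption, the solution for $\varepsilon=0$ obeys linear equations. We prove this with one integration by parts and one comparison trajectory. Inside the time interval the state converges locally uniformly and the control converges as a distribution, with no growth or controllability condition. If the states stay bounded, we also obtain the boundary layers and delta kicks along subsequences. Boundedness is proved for scalar controls and for input matrices of at most quadratic growth. The published kick strength is correct when the input matrix is constant along the controlled directions. In general it needs a correction, which we give.

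***Introduction.***—A particle with position $q$ and velocity $y$, driven by a force $F$ and a control $u$, obeys

$$\dot q=y,\qquad \dot y=F(q,y)+b(q,y)u. \tag{1}$$

If $b$ never vanishes, every smooth curve with $\dot q=y$ is produced by some control. Thus $F$ and $b$ determine what a motion costs, but not which motions are possible. When control is free, tracking is a least-squares problem on an affine space. This letter turns that observation into a proof of the main result of Ref. [1].

On the interval $[t_0,t_1]=[0,T]$, the task is to minimize

$$J_\varepsilon=\frac12\int_0^T\left[(x-x_d)^TS(x-x_d)+\varepsilon^2|u|^2\right]dt$$

subject to

$$\dot x=R(x)+B(x)u,\qquad x(0)=x_0,\quad x(T)=x_1. \tag{2}$$

Here $x\in\mathbb R^n$, $u\in L^2(0,T;\mathbb R^p)$, and $S$ is symmetric positive definite. The functions $R$, $B$, $x_d$ are $C^1$, and $B$ has rank $p$ everywhere. Solutions of Eq. (2) are called *admissible*, and we assume that one exists. As in [1], put

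$$B^g=(B^TSB)^{-1}B^TS,\quad \Omega=B(B^TSB)^{-1}B^T,\quad P=BB^g=\Omega S,\quad Q=1-P.$$

The *linearizing assumption* states that $\Omega$ is constant and that $QR(x)=Ax+c$ with constant $A=QA$ and $c=Qc$. The linear *outer equations* are

$$Q\dot X=AX+c,\quad -\dot\Lambda=A^T\Lambda+S(X-x_d),\quad P^T\Lambda=0,\quad QX(t_i)=Qx_i. \tag{3}$$

Löber [1,2] reaches them from the optimality conditions

$$\varepsilon^2u+B^T\lambda=0,\qquad -\dot\lambda=(\nabla R+\nabla B\,u)^T\lambda+S(x-x_d) \tag{4}$$

for a *co-state* $\lambda$, where $(\nabla B\,u)_{ij}=\sum_k\partial_jB_{ik}u_k$. He rearranges these into a singularly perturbed system, expands on three time scales, and matches the expansions. Convergence is not proved there.

For linear systems this "cheap control" limit is classical [3,4], and a recent treatment by flatness appears in [5]. Nonlinear regulation is studied in [6]. Guerra and Sarychev [7] prove convergence of the optimal values for general affine systems and describe the impulsive minimizers of linear ones.

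Our proof uses no expansion, matching, or singular perturbation theorem, and it needs Eq. (4) only for the co-state and the inner equation. Its ingredients have precedents. The elimination of $u$ is Löber's [8], and treating $Px$ as a new control goes back to Kelley and Goh [9]. Completing the square is standard; see [10] for a recent use in estimating regularization errors. The comparison resembles the turnpike argument of [11], and the bound $2\varepsilon|e||u|\le|e|^2+\varepsilon^2|u|^2$ is used as in [12].

Call an admissible pair $(x_\varepsilon,u_\varepsilon)$ *near-optimal* if its cost is at most $\inf J_\varepsilon+\varepsilon^2$. Such pairs exist for every $\varepsilon>0$ and include all minimizers. Below, $\|\cdot\|_k$ is the $L^k$ norm, and constants $C$ do not depend on $\varepsilon$.

**Theorem.** *Under the assumptions above, including the linearizing assumption, let $(x_\varepsilon,u_\varepsilon)$ be near-optimal and let $\varepsilon\to0$.*

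*(a) Equations (3) have a $C^1$ solution, and $X$ is unique. Every admissible pair satisfies, for all $\varepsilon\ge0$,*

$$J_\varepsilon(x,u)=J_0(X)+\frac12\int_0^T\left[(x-X)^TS(x-X)+\varepsilon^2|u|^2\right]dt. \tag{5}$$

*(b) We have $\inf J_\varepsilon=J_0(X)+O(\varepsilon)$ and, for $0<t<T$,*

$$\|x_\varepsilon-X\|_2+\|Q(x_\varepsilon-X)\|_\infty\le C\sqrt\varepsilon, \tag{6}$$

$$\min\{|x_\varepsilon(t)-X(t)|^2,1\}\le C\left(\frac{\varepsilon}{\min\{t,T-t\}}+\sqrt\varepsilon\right). \tag{7}$$

*(c) The controls converge to $U=B^g(X)(\dot X-R(X))$ as distributions on $(0,T)$. If $\lambda_\varepsilon$ are co-states, then $\lambda_\varepsilon-\Lambda_\varepsilon=O(\sqrt\varepsilon)$ locally uniformly on $(0,T)$, for suitable solutions $(X,\Lambda_\varepsilon)$ of Eqs. (3). The outer co-state is unique if $(P,AP,\dots,A^{n-1}P)$ has rank $n$.*

*(d) Suppose that $\|x_\varepsilon\|_\infty$ stays bounded. This is automatic if $p=1$, or if $|B(x)|\le C(1+|x|^2)$ on the two planes $\Pi_i=x_i+\operatorname{ran}P$. Then the co-state estimate holds on all of $[0,T]$. Every sequence $\varepsilon\to0$ has a subsequence along which*

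$$x_\varepsilon(t)=X(t)+\sum_{i=0,1}\left[Z_i(|t-t_i|/\varepsilon)-X(t_i)\right]+o(1) \tag{8}$$

*uniformly, where $Z_i:[0,\infty)\to\Pi_i$ runs from $x_i$ to $X(t_i)$. Along it, for every $\varphi\in C^1[0,T]$,*

$$\int_0^T\varphi u_\varepsilon\,dt\to\int_0^T\varphi U\,dt+\sum_{i=0,1}\varphi(t_i)k_i,\qquad k_i=(-1)^i\int_0^\infty B^g(Z_i)Z_i'\,d\tau. \tag{9}$$

*The last integral is an improper one. If the pairs have co-states, then $Z=Z_i$ solves the inner equation*

$$(\Gamma Z')'=S(Z-X(t_i))-P^T(\nabla B\,B^gZ')^T\Gamma Z',\qquad \Gamma=B^{gT}B^g. \tag{10}$$

The boundedness in (d) is implicit in [1], since the composite solution (8) is itself bounded.

In the proofs we take $S=1$. This is achieved by the substitution $x\mapsto S^{1/2}x$, $\lambda\mapsto S^{-1/2}\lambda$, which preserves the form of all the equations. Then $P$ and $Q$ are orthogonal projectors.

***Eliminating the control.***—The equation $Bu=\dot x-R$ is solvable exactly when $Q(\dot x-R)=0$. Hence a path $x\in H^1$ from $x_0$ to $x_1$ is admissible if and only if $Q\dot x=Ax+c$, and its control is

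$$u=B^g(x)(\dot x-R(x)). \tag{11}$$

Differences of admissible paths therefore lie in the linear space

$$V=\{e\in L^2:\ Qe\in H^1,\ \tfrac{d}{dt}Qe=Ae,\ Qe(0)=Qe(T)=0\}.$$

For $v\in L^2$ with values in $\operatorname{ran}P$, let $z_v$ solve $\dot z=A(z+v)$, $z(0)=0$, and put $Lv=z_v(T)$. Then $z_v=Qz_v$ and $\|z_v\|_\infty\le C\|v\|_1$. Thus $V=\{v+z_v:Lv=0\}$, and $V$ is closed in $L^2$.

***Outer equations as an orthogonal projection.***—Let $(X,\Lambda)$ solve Eqs. (3), and let $e\in V$. Since $\Lambda=Q\Lambda$,

$$\int_0^T(X-x_d)\cdot e\,dt=-\int_0^T(\dot\Lambda+A^T\Lambda)\cdot e\,dt=-\big[\Lambda\cdot Qe\big]_0^T=0.$$

For admissible $x$ we have $x-X\in V$, so Eq. (5) is the theorem of Pythagoras. The difference of two solutions $X$ lies in $V$ and is orthogonal to $V$, so $X$ is unique.

For existence, fix an admissible $\bar x$ and let $X$ be the point of $\bar x+V$ nearest to $x_d$. The functional $v\mapsto\int(X-x_d)\cdot(v+z_v)\,dt$ vanishes on $\ker L$. It therefore equals $-\eta\cdot Lv$ for some $\eta\in\operatorname{ran}Q$. Define $\Lambda$ by

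$$-\dot\Lambda=Q(A^T\Lambda+X-x_d),\qquad \Lambda(T)=\eta.$$

Then $P\Lambda=0$, and integration by parts gives $\eta\cdot Lv=\int(\dot\Lambda+A^T\Lambda)\cdot(v+z_v)\,dt$. Adding the two expressions yields $\int P(A^T\Lambda+X-x_d)\cdot v\,dt=0$ for every $v$. Hence $PX=Px_d-PA^T\Lambda$, and Eqs. (3) hold. This formula shows that $X$ is continuous. Then $QX$ and $\Lambda$ are $C^1$, and so is $PX$. This proves (a).

***Boundary layers without matching.***—We first turn any $v$ into an element of $V$ by a small correction. Write $I_s=[s,T-s]$.

Every value of $Lv=\int_0^T\exp((T-t)A)Av\,dt$ is attained by a smooth function supported in $I_{T/3}$. Indeed, if $\eta$ is orthogonal to all values so attained, the analytic function $\eta^T\exp((T-t)A)AP$ vanishes on $I_{T/3}$, and hence everywhere. Choosing such functions for a basis of $\operatorname{ran}L$ gives a linear map $K$ with $LKv=Lv$, $\operatorname{supp}Kv\subset I_{T/3}$, and $\|Kv\|_{C^1}\le C\|v\|_1$. Then $v^\sharp=v-Kv+z_{v-Kv}$ lies in $V$, and

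$$Pv^\sharp=v\ \text{ off }I_{T/3},\qquad \|v^\sharp-v\|_\infty\le C\|v\|_1,\qquad \left|\tfrac{d}{dt}(v^\sharp-v)\right|\le C(|v|+\|v\|_1). \tag{12}$$

Now let $(x,u)$ be near-optimal, with $\sqrt\varepsilon\le\min\{1,T/6\}$, and set $e=x-X$. For $0\le s\le\sqrt\varepsilon$ define

$$E(s)=\int_{I_s}(|e|^2+\varepsilon^2|u|^2)\,dt,\qquad \rho(s)=|e(s)|+|e(T-s)|,\qquad m(s)=\int_{[0,T]\setminus I_s}|e|\,dt.$$

**Lemma.** *If $\rho(s),m(s)\le N$, then $E(s)\le C_N\left(\varepsilon\rho(s)^2+m(s)^2+\varepsilon^2\right)$.*

*Proof.* Let $v$ be the continuous function that equals $Pe$ outside $I_s$, vanishes on $I_{s+\varepsilon}$, and is affine on the two gaps. Then

$$\|v\|_1\le m+\varepsilon\rho,\qquad \int_{I_s}(|v|^2+\varepsilon^2|\dot v|^2)\,dt\le2\varepsilon\rho^2.$$

Outside $I_s$ we have $v^\sharp=e$, because the $P$ parts agree and the $Q$ parts solve the same linear equation with zero data at $0$ and $T$. So $X+v^\sharp$ is admissible and differs from $x$ only on $I_s$. There it stays in a ball depending only on $N$, so by Eqs. (11) and (12) its control is at most $C_N(1+|\dot v|)$. Its contribution from $I_s$ to the integral in Eq. (5) is thus at most $C_N(\varepsilon\rho^2+m^2+\varepsilon^2)$. By near-optimality, $E(s)$ exceeds this by at most $2\varepsilon^2$. ∎

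We apply the lemma twice. At $s=0$, we have $m=0$ and $\rho$ is fixed by the data. Hence

$$E(0)\le C\varepsilon. \tag{13}$$

With Eq. (5) and $Qe=z_{Pe}$, this gives the estimate of $\inf J_\varepsilon$ and Eq. (6).

Next let $\varepsilon\le d\le\sqrt\varepsilon$. Since $\int_0^d\rho^2ds\le2E(0)$, some $s\le d$ has $\rho(s)^2\le C\varepsilon/d$. By Cauchy–Schwarz, $m(s)^2\le C\varepsilon d\le C\varepsilon^2/d$. The lemma gives

$$E(s)\le C\varepsilon^2/d,\qquad \int_{I_d}|e||u|\,dt\le\frac{E(s)}{2\varepsilon}\le\frac{C\varepsilon}{d}. \tag{14}$$

Where $|e|<1$, the state lies in a fixed ball. So $f=\min\{|e|^2,1\}$ satisfies, almost everywhere,

$$|\dot f|\le C|e|(1+|u|)\le C\varepsilon^{-1}(|e|^2+\varepsilon^2|u|^2+\varepsilon^2).$$

Integrating from $s$ gives $f\le C\varepsilon/d$ on $I_d$. Taking $d=\min\{t,T-t,\sqrt\varepsilon\}$ proves Eq. (7), which is trivial if this $d$ is below $\varepsilon$. This proves (b).

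If $x_\varepsilon$ stays bounded, consider the rescaled paths $x_\varepsilon(\varepsilon\tau)$ and $x_\varepsilon(T-\varepsilon\tau)$. By Eq. (13), their $\tau$-derivatives are bounded in $L^2$. Along a subsequence they converge locally uniformly to limits $Z_0$ and $Z_1$, and the derivatives converge weakly on bounded intervals. Equations (6), (7), and (13) give

$$Z_i(0)=x_i,\quad Z_i\in\Pi_i,\quad \min\{|Z_i-X(t_i)|^2,1\}\le C/\tau,\quad Z_i',\ Z_i-X(t_i)\in L^2(0,\infty).$$

For fixed large $N$, the error in Eq. (8) tends to zero uniformly outside $I_{N\varepsilon}$. On $I_{N\varepsilon}$ it is at most $C(N^{-1/2}+\varepsilon^{1/4})$. Letting $\varepsilon\to0$ and then $N\to\infty$ proves Eq. (8). The co-state and Eq. (10) are treated in Appendix A, and the boundedness criteria in Appendix B.

***Two-dimensional systems.***—Replace the first of Eqs. (1) by $\dot q=a_0+a_1q+a_2y$ with $a_2\ne0$, and take $S=\operatorname{diag}(s_1,s_2)$. This covers the pendulum and the activator-controlled FitzHugh–Nagumo model. With $X=(q_*,y_*)$ and $\Lambda=(\ell,0)$, Eqs. (3) become

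$$\dot q_*=a_0+a_1q_*+a_2y_*,\qquad -\dot\ell=a_1\ell+s_1(q_*-q_d),\qquad y_*=y_d-a_2\ell/s_2,$$

with $q_*(t_i)=q_i$. Neither $F$ nor $b$ appears. Since $p=1$, part (d) applies to all $C^1$ functions $F$ and $b\ne0$.

For $Z_i=(q_i,y)$, Eq. (10) reads $(y'/|b|)'=s_2|b|(y-y_*(t_i))$. The function $\psi=y'/|b|+\sqrt{s_2}\,(y-y_*(t_i))$ then obeys $\psi'=\sqrt{s_2}\,|b|\psi$. Being square integrable, it vanishes. This is the first-order layer equation of [1], and it determines $Z_i$ uniquely.

***The limit $\varepsilon=0$.***—Since $J_0(X)\le\inf J_0\le\inf J_\varepsilon$, the unregularized infimum is $J_0(X)$. By Eq. (5), every minimizing sequence of $J_0$ tends to $X$ in $L^2$. By Eq. (7), the pointwise limit of $x_\varepsilon$ is $X(t)$ inside the interval and $x_i$ at $t_i$. Only its $P$ part jumps.

For general $S$, applying $P^T$ and $Q^T$ to the second of Eqs. (3) gives $PX=Px_d-\Omega A^T\Lambda$ and

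$$\frac{d}{dt}\begin{pmatrix}\Lambda\\QX\end{pmatrix}=\begin{pmatrix}-Q^TA^T&-SQ\\-A\Omega A^T&AQ\end{pmatrix}\begin{pmatrix}\Lambda\\QX\end{pmatrix}+\begin{pmatrix}SQx_d\\APx_d+c\end{pmatrix}.$$

These are Eqs. (20)–(22) of [1], solved by a matrix exponential. Part (a) guarantees that $\Lambda(0)$ can be chosen to meet the terminal condition.

To find the limiting control, split Eq. (11) as

$$u=B^g(X)(\dot x-R(x))+\omega,\qquad \omega=(B^g(x)-B^g(X))(\dot x-R(x)).$$

Let $\varphi\in C^1[0,T]$, with $x_\varepsilon$ bounded on its support. There $|\omega|\le C|e||u|$. Integration by parts and Eq. (6) give

$$\int\varphi u\,dt=\int\varphi U\,dt+\big[\varphi B^g(X)e\big]_0^T+\int\varphi\omega\,dt+O(\sqrt\varepsilon).$$

If $\varphi$ has compact support in $(0,T)$, boundedness follows from Eq. (7). The last integral then tends to zero by Eq. (14) with $d=\sqrt\varepsilon$. This proves the first claim of (c).

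In case (d), the interval $I_{N\varepsilon}$ contributes at most $C/N$ to that integral. After rescaling, the contribution of $[0,N\varepsilon]$ tends to

$$\varphi(0)\int_0^N\left[B^g(Z_0)-B^g(X(0))\right]Z_0'\,d\tau.$$

The integrand is in $L^1(0,\infty)$. As $N\to\infty$, its second term cancels the boundary term at $t=0$ and leaves $\varphi(0)k_0$. The right end is the same with time reversed. This proves Eq. (9).

If $B$ is constant on each $\Pi_i$, or if $p=1$, the integral for $k_i$ depends only on the end points of $Z_i$. Equation (9) then holds without passing to a subsequence. In the first case,

$$k_i=(-1)^iB^g(x_i)(X(t_i)-x_i). \tag{15}$$

This is the kick in Eq. (30) of [1], where a factor 2 compensates for half of the delta function lying outside $[0,T]$. It applies to the pendulum example of that paper.

Reference [1] states Eq. (15) without restriction, and in that generality it is false. In Eq. (1), take $F=0$, $b=1+y^2$, $x_d=0$, $x_0=(0,1)$, and $x_1=(0,0)$. Then $X=0$ and $U=0$. Every admissible control has $\int u\,dt=[\arctan y]_0^T=-\pi/4$. This agrees with Eq. (9), whereas Eq. (15) gives $-1/2$.

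***Conclusions.***—Under the linearizing assumption, the admissible paths form an affine space, and the outer solution is the orthogonal projection of $x_d$ onto its closure. This explains why the limiting equations are linear. The nonlinearities enter only through the price of the control, and reaching the projection costs $O(\varepsilon)$. They survive in the control signal and in the layers, including the strength of the kicks. We make no claim for systems that violate the linearizing assumption.

## Supplemental Material

### Appendix A: Co-state and inner equation

We again take $S=1$. Let $I\supset I_{T/3}$ be a fixed closed interval on which $x_\varepsilon$ stays bounded. By Eq. (7), any such interval inside $(0,T)$ will do, and in case (d) we may take $I=[0,T]$.

Fix a solution $\Lambda$ of Eqs. (3) and put $\mu=\lambda-\Lambda$. Since $Q\nabla R=A$ and $QB\equiv0$, Eq. (4) gives

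$$P\mu=P\lambda=-\varepsilon^2B^{gT}u,\qquad -\dot\mu=A^T\mu+e+(\nabla R+\nabla B\,u)^TP\lambda. \tag{S1}$$

By Eq. (13), $P\mu=O(\varepsilon^{3/2})$ in $L^2(I)$, and the last two terms are $O(\sqrt\varepsilon)$ in $L^1(I)$. So on $I$, $\mu$ is uniformly within $C\sqrt\varepsilon$ of the solution of $-\dot\nu=A^T\nu$ with $\nu(T/2)=\mu(T/2)$. In particular, $\|P\nu\|_{L^2(I_{T/3})}\le C\sqrt\varepsilon$.

The solutions $\nu$ form a finite-dimensional space. On it, this seminorm bounds the distance to its kernel, up to a constant. By analyticity, the kernel consists of the solutions with $P\nu\equiv0$. These are exactly the functions that can be added to $\Lambda$ in Eqs. (3). Adding the one nearest to $\nu$ defines $\Lambda_\varepsilon$ and proves the co-state estimate. The rank condition in (c) makes the kernel trivial, because $P\nu\equiv0$ implies $P(A^T)^k\nu(0)=0$ for all $k$.

For Eq. (10), use $\mu=\lambda-\Lambda_\varepsilon$, which tends to zero uniformly in case (d). As functions of $\tau=t/\varepsilon$, put $\xi=P\lambda/\varepsilon$ and $w=\varepsilon u$. Then $\xi=-B^{gT}w$ and $w=-B^T\xi$, and both are bounded in $L^2(d\tau)$ by Eq. (13). Equations (2) and (S1) become

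$$x'=\varepsilon R+Bw,\qquad -\xi'=P\left[A^T\mu+e+(\varepsilon\nabla R+\nabla B\,w)^T\xi\right].$$

Thus $\xi$ is bounded in $W^{1,1}(0,N)$, which embeds compactly in $L^2(0,N)$. Along a further subsequence $\xi$ and $w$ converge strongly in $L^2(0,N)$, so every term passes to the limit. The limits satisfy $w=B^gZ_0'$ and $\xi=-\Gamma Z_0'$, and the second equation becomes Eq. (10). Reversing time, which changes the signs of $R$, $u$, and $\lambda$, gives the same equation for $Z_1$. Inserting $PX=Px_d-\Omega A^T\Lambda$ turns Eq. (10) into Eq. (23) of [1].

### Appendix B: Boundedness of the layers

Put $a=1+\rho(0)$.

*Quadratic growth.* Suppose $|e|$ reaches a value $N>a$. Choose an interval $I$ on which it passes from $a$ to $N$ while staying between these values. By Eq. (13), $|I|\le C\varepsilon$. By Eq. (7), $I$ lies within $C\varepsilon$ of an end point, so by Eq. (6) the state is within $C\sqrt\varepsilon$ of $\Pi_0\cup\Pi_1$ there. For $\varepsilon$ small depending on $N$, this gives $|B(x)|\le C|e|^2$ on $I$, with $C$ independent of $N$. Therefore

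$$\log\frac Na\le\int_I\frac{|\dot e|}{|e|}\,dt\le C_N\varepsilon+C\int_0^T|e||u|\,dt\le C_N\varepsilon+C.$$

For a fixed large $N$, this fails for all small $\varepsilon$.

*Scalar control.* Identify $\operatorname{ran}P$ with $\mathbb R$ and put $v=Pe$. Let $\bar v$ be $v$ truncated to $[-a,a]$, and set $g=v-\bar v$ and $W=\{t:|v(t)|>a\}$. Since $|g|\le v^2$, Eq. (13) gives $|W|+\|g\|_1\le C\varepsilon$. The path $\tilde x=x-g^\sharp$ is admissible and uniformly bounded. Let $\tilde u$ be its control.

Off $W$, Eq. (12) shows that $\tilde x-x$ and its derivative are $O(\varepsilon)$ almost everywhere, so $|\tilde u-u|\le C\varepsilon(1+|u|)$. This part of the integral in Eq. (5) therefore changes by $O(\varepsilon^{3/2})$.

On $W$, the error $\tilde e=\tilde x-X$ satisfies $P\tilde e=\pm a+Kg$, $Q\tilde e=O(\sqrt\varepsilon)$, and $\frac{d}{dt}Q\tilde e=A\tilde e$. Hence $|\tilde e|^2\le a^2+C\varepsilon$ and $|\tilde u|\le C$ there. Near-optimality now gives

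$$\int_W(v^2-a^2+\varepsilon^2|u|^2)\,dt\le C\varepsilon^{3/2}.$$

Suppose $|v|$ passes from $2a$ to $3a$ on an interval $I$ while staying between these values. Then $|I|\le C\varepsilon^{3/2}$ and $\int_I|u|^2dt\le C\varepsilon^{-1/2}$, so

$$a\le\int_I|\dot v|\,dt\le C\int_I(1+|u|)\,dt\le C\sqrt\varepsilon.$$

This is impossible for small $\varepsilon$. Thus $|Pe|<3a$, and $Qe$ is bounded by Eq. (6). This completes the proof of the theorem. ∎
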